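\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\Fl}{\underline{F}}

\begin{document}
\title[Exact sampling of the MED posterior]{Uniformly Efficient Exact Sampling from the Posterior of a Multivariate Expectile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The posterior for the location of a multivariate expectile-based distribution is a product of $n$ translated densities from that family. For $n=1$, it can be sampled at a uniformly bounded rejection cost \cite{power}, by means of an axial symmetry which further observations destroy. We show that uniform efficiency nevertheless holds for every $n$. Adding one coordinate to the space produces a convex function which gives the marginal density along the axis of asymmetry up to a constant factor. It also produces an envelope made of one tube for each observation. The resulting exact sampler accepts with probability at least $0.177$, whatever the dimension, the sample size, the data and the asymmetry. It can be run in nearly linear time, preprocessing included, with acceptance probability at least $1/6$. A second construction attains an absolute acceptance bound for a wide class of convex losses, which includes those of the geometric median, the geometric quantiles and the $L^{p}$-quantiles with $1\leq p\leq2$.
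\end{abstract}

\maketitle

\section{The MED posterior sampling problem}

Let $d\geq2$. The multivariate expectile-based distribution $\mathsf{MED}(\mu,\Sigma,\nu,\rho)$ of Arbel et al.\ \cite{arbel} has density on $\R^{d}$ proportional to
\[
\exp\left(-\frac12\nm{x-\mu}_{\Sigma^{-1}}\left(\nm{x-\mu}_{\Sigma^{-1}}+\rho\ip{x-\mu}{\nu}_{\Sigma^{-1}}\right)\right),
\]
where $\Sigma$ is positive definite, $\nm{\nu}_{\Sigma^{-1}}=1$ and $0\leq\rho<1$. The exponent is the loss which defines the geometric expectiles of \cite{herrmann}, and the distribution serves as a likelihood for Bayesian inference about them. Read as a function of $\mu$, the display is the posterior from one observation under a flat prior. Power \cite{power} samples this law with acceptance probability at least $1-e^{-1}$, for all $d$ and $\rho$. We ask whether a guarantee of this kind survives when there are $n$ observations $X_{1},\ldots,X_{n}$.

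Factorise $\Sigma=AA^{\top}$, and put $y=\sqrt{n}A^{-1}\mu$, $x_{i}=\sqrt{n}A^{-1}X_{i}$ and $v=-A^{-1}\nu$. With $k=d-1$, split $y=(t,z)$ and $x_{i}=(t_{i},z_{i})$ into components in $\R v\cong\R$ and $v^{\perp}\cong\R^{k}$. For a scalar $a$ and a vector $z$ of any dimension, define
\[
\Lambda_{\rho}(a,z)=\tfrac12R\left(R+\rho a\right),\qquad R=\left(a^{2}+\nm{z}^{2}\right)^{1/2}.
\]
The posterior density of $y$ is then proportional to $e^{-V}$, where
\begin{equation}\label{eq:V}
V(t,z)=\sum_{i=1}^{n}L_{i}\left(t-t_{i},\nm{z-z_{i}}\right),\qquad L_{i}=w_{i}\Lambda_{\rho_{i}},
\end{equation}
with $w_{i}=1/n$ and $\rho_{i}=\rho$. We allow any positive weights $w_{i}$ summing to one, and any $\rho_{i}$ with $|\rho_{i}|\leq\rho<1$. After rescaling, this covers tempered likelihoods, and also Gaussian priors with covariance proportional to $\Sigma$, which are factors with $\rho_{i}=0$. Costs are counted in real-number operations, starting from the standardised data.

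\section{The existing samplers}

The sampler of \cite{power} uses rotations about $v$ to reduce the case $n=1$ to a univariate problem. The angular law in that case is a Poisson kernel, for which Sablica and Hornik \cite{sablica} have since given a direct sampler. For general $n$, the only rotations which preserve every factor are those fixing $v$ and all of the differences $x_{i}-x_{1}$. For generic data with $n\geq d$, none is left.

Strong convexity of $V$ always supplies a Gaussian envelope, as in \cite{arbel}. For $\rho>0$, its acceptance probability decays exponentially in $d$ even when $n=1$. Posterior computation for expectiles and quantiles has accordingly relied on Markov chains; see \cite{waldmann,bhattacharya}.

One can also turn to general log-concave samplers. These are approximate, and their guarantees depend on $d$ and on the condition number, which here can be as large as $(1+\rho)/(1-\rho)$. Chen et al.\ \cite{chen} reach high accuracy with a number of gradient queries scaling as $d^{1/5}$. For Hessians between $I_{d}$ and $2I_{d}$, the preprint \cite{openai} reaches total variation distance $1/10$ with $O_{\varepsilon}(d^{\varepsilon})$ queries and unrestricted computation, and shows that $\Omega(\log d)$ queries are necessary. By using the structure of \eqref{eq:V}, we will obtain exact draws from fewer than six proposals on average.

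The closest ideas known to us come from optimisation. In their algorithm for the geometric median, Cohen et al.\ \cite{cohen} smooth each distance $\nm{b}$ to a multiple of $(\nm{b}^{2}+r^{2})^{1/2}$. They also exploit the fact that the resulting Hessian has at most one poorly conditioned direction. We use the first idea throughout, and the second in Section~\ref{sec:general}.

\section{A lifted representation}

Place the data in a hyperplane of $\R^{d+1}$, and evaluate the same losses at a point at height $r$ above it. Thus, for $t\in\R$, $m\in\R^{k}$ and $r>0$, let
\begin{gather*}
\Vt(t,m,r)=\sum_{i}L_{i}\left(t-t_{i},\left(\nm{m-z_{i}}^{2}+r^{2}\right)^{1/2}\right),\\
\Phi(t,m,r)=\Vt(t,m,r)-k\log r,\qquad F(t)=\min_{m,r}\Phi(t,m,r).
\end{gather*}
The height $r$ stands in for the radius of a Gaussian cloud centred at $m$.

We call $\theta=(\tau,m,r)$ a \emph{base point}, and attach to it the quantities
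\begin{gather*}
a_{i}=\tau-t_{i},\qquad b_{i}=m-z_{i},\qquad s_{i}=\left(\nm{b_{i}}^{2}+r^{2}\right)^{1/2},\qquad S_{i}=\left(a_{i}^{2}+s_{i}^{2}\right)^{1/2},\\
\lambda_{i}=\frac{\partial_{s}L_{i}(a_{i},s_{i})}{s_{i}},\qquad\lambda=\sum_{i}\lambda_{i},\qquad g=\sum_{i}\lambda_{i}b_{i}.
\end{gather*}
Then $\nabla_{m}\Vt=g$ and $\partial_{r}\Vt=\lambda r$. For the MED,
\[
\lambda_{i}=w_{i}\left(1+\frac{\rho_{i}a_{i}}{2S_{i}}\right),\qquad\text{so that}\qquad\frac{w_{i}}{2}<\lambda_{i}<\frac{3w_{i}}{2},\qquad\frac12<\lambda<\frac32.
\]
The base point is \emph{optimal} if $\Phi(\theta)=F(\tau)$, that is, if $g=0$ and $\lambda r^{2}=k$.

\begin{prop}\label{prop:convex}
For $|\rho_{i}|\leq\rho$, the function $\Lambda_{\rho_{i}}(a,z)-\frac14\nm{z}^{2}-\frac{1-\rho}{2}a^{2}$ is convex. There is exactly one optimal base point $\theta$ above each $\tau\in\R$. The function $F$ is $(1-\rho)$-strongly convex and differentiable, with $F'(\tau)=\partial_{t}\Phi(\theta)$.
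\end{prop}

\begin{proof}
Taking $\pm$ to be the sign of $\rho_{i}$, the function in question equals
\[
\frac{|\rho_{i}|}{4}\left(R\pm a\right)^{2}+\frac{1-|\rho_{i}|}{4}\nm{z}^{2}+\frac{\rho-|\rho_{i}|}{2}a^{2}.
\]
This is convex because $R\pm a$ is convex and non-negative. Applying this with $z$ of dimension $k+1$ shows that $\Phi-\frac{1-\rho}{2}t^{2}$ is jointly convex, and strongly convex in $(m,r)$. Since also $\Phi\to\infty$ as $r\downarrow0$, the minimum over $(m,r)$ is uniquely attained, and $F$ is strongly convex. Finally, the smooth function $\Phi(\cdot,m,r)$ touches the convex function $F$ from above at $\tau$, which forces $F$ to be differentiable there with the same derivative.
\end{proof}

Write $\gamma_{k}=(2\pi e/k)^{k/2}$. The next bound is an instance of the Gibbs variational principle, with a Gaussian trial density.

\begin{prop}\label{prop:lower}
For every $t\in\R$,
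\[
\int_{\R^{k}}e^{-V(t,z)}\dd z\geq e^{-2/9}\,\gamma_{k}\,e^{-F(t)}.
\]
\end{prop}

\begin{proof}
Let $\theta=(t,m,r)$ be optimal, and let $Z\sim\mathcal{N}(m,\sigma^{2}I_{k})$ with $\sigma^{2}=r^{2}/k=1/\lambda$. By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\int e^{-V(t,z)}\dd z\geq\left(2\pi e\sigma^{2}\right)^{k/2}e^{-\E V(t,Z)}=\gamma_{k}\,r^{k}e^{-\E V(t,Z)}.
\end{equation}
It therefore suffices to show that $\E V(t,Z)-\Vt(\theta)\leq2/9$.

Put $R_{i}^{2}=a_{i}^{2}+\nm{Z-z_{i}}^{2}$ and $c_{i}=|a_{i}|/S_{i}$. Then $\E R_{i}^{2}=S_{i}^{2}$, and
\[
\operatorname{Var}R_{i}^{2}=\sigma^{2}\left(4\nm{b_{i}}^{2}+2r^{2}\right)\leq4\sigma^{2}\left(1-c_{i}^{2}\right)S_{i}^{2}.
\]
Since $R_{i}+S_{i}\geq(1+c_{i})S_{i}$, it follows that $\E(R_{i}-S_{i})^{2}\leq4\sigma^{2}(1-c_{i})/(1+c_{i})$. Moreover, $\E(R_{i}-S_{i})^{2}=2S_{i}(S_{i}-\E R_{i})$. The quadratic parts of the losses cancel, leaving
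\[
\E V(t,Z)-\Vt(\theta)=\sum_{i}\frac{w_{i}\rho_{i}a_{i}}{2}\left(\E R_{i}-S_{i}\right)\leq\sigma^{2}\sum_{i}w_{i}\frac{c_{i}(1-c_{i})}{1+c_{i}}.
\]
Now $\lambda_{i}\geq w_{i}(1-c_{i}/2)$, and for $0\leq c\leq1$,
\[
\frac{c(1-c)}{(1+c)(1-c/2)}=\frac{c(1-c)}{1+c(1-c)/2}\leq\frac29.
\]
The difference is thus at most $\frac29\sigma^{2}\lambda=\frac29$.
\end{proof}

\section{A tubular envelope}

Fix any base point $\theta=(\tau,m,r)$. Choose unit vectors $e_{i}$ with $b_{i}=\nm{b_{i}}e_{i}$, and let $\Pi_{i}=I_{k}-e_{i}e_{i}^{\top}$. Although $V(t,\cdot)$ has no symmetry, its $i$th term is symmetric about the line through $m$ in direction $e_{i}$. We bound each term in its own cylindrical coordinates.

Define probabilities $p_{i}$ and functions $h_{i}$ on $\R^{k}$ by
\[
p_{i}=\frac{\lambda_{i}-w_{i}/2}{\lambda-1/2},\qquad h_{i}(\xi)=\frac14\ip{e_{i}}{\xi+2g}^{2}+r\nm{\Pi_{i}(\lambda\xi+g)}.
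\]
From the formula
\begin{equation}\label{eq:laplace}
\int_{\R^{j}}e^{-\nm{x}}\dd x=2^{j}\pi^{(j-1)/2}\,\Gamma\left(\tfrac{j+1}{2}\right),
\end{equation}
all of the functions $e^{-h_{i}}$ have the same integral, namely
\[
\mathcal{I}=2^{k}\pi^{(k-1)/2}\,\Gamma\left(\tfrac k2\right)(\lambda r)^{1-k}.
\]
Hence $q_{\theta}(z)=\mathcal{I}^{-1}\sum_{i}p_{i}e^{-h_{i}(z-m)}$ is a probability density.

To draw from $q_{\theta}$, pick $i$ with probability $p_{i}$ and draw $\eta\sim\mathcal{N}(0,2)$. Draw $\zeta\in e_{i}^{\perp}$ with uniform direction and $\mathsf{Gamma}(k-1,1)$ length, taking $\zeta=0$ if $k=1$. Then return
\[
m+\left(\eta-2\ip{e_{i}}{g}\right)e_{i}+\lambda^{-1}\left(\zeta/r-\Pi_{i}g\right).
\]

Finally, with $u=\lambda r^{2}/k$, define the affine function
\[
\ell_{\theta}(t)=\Phi(\theta)+\partial_{t}\Phi(\theta)(t-\tau)-\left\{\nm{g}^{2}+k(u-1-\log u)+\tfrac12\log u\right\}.
\]
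At an optimal base point, the term in braces vanishes, and $\ell_{\theta}$ is the tangent to $F$ at $\tau$.

\begin{prop}\label{prop:upper}
For every base point $\theta$ and all $(t,z)\in\R\times\R^{k}$,
\[
e^{-V(t,z)}\leq\sqrt{3e}\;\gamma_{k}\,e^{-\ell_{\theta}(t)}\,q_{\theta}(z).
\]
\end{prop}

\begin{proof}
Write $z=m+\xi$, $\eta_{i}=\ip{e_{i}}{\xi}$ and $\varrho_{i}=\nm{\Pi_{i}\xi}$, so that
\[
\nm{z-z_{i}}^{2}=\left(\nm{b_{i}}+\eta_{i}\right)^{2}+\varrho_{i}^{2}.
\]
By Proposition~\ref{prop:convex}, the function $(a,\alpha,\varrho)\mapsto L_{i}(a,(\alpha^{2}+\varrho^{2})^{1/2})$ remains convex after subtracting $\frac{w_{i}}{4}(\alpha^{2}+\varrho^{2})$. Expanding it about $(a_{i},\nm{b_{i}},r)$ gives
\begin{equation}\label{eq:tangent}
\begin{split}
L_{i}\left(t-t_{i},\nm{z-z_{i}}\right)\geq{}&L_{i}(a_{i},s_{i})+\partial_{a}L_{i}(a_{i},s_{i})(t-\tau)+\lambda_{i}\ip{b_{i}}{\xi}\\
&+\lambda_{i}r(\varrho_{i}-r)+\frac{w_{i}}{4}\left(\eta_{i}^{2}+(\varrho_{i}-r)^{2}\right).
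\end{split}
\end{equation}
Note that $\eta_{i}^{2}+(\varrho_{i}-r)^{2}=\nm{\xi}^{2}-r^{2}-2r(\varrho_{i}-r)$. Set $D=\Vt(\theta)+\partial_{t}\Phi(\theta)(t-\tau)$ and sum over $i$ to obtain
\[
V(t,z)\geq D+\sum_{i}p_{i}\left\{\ip{g}{\xi}+\frac{\nm{\xi}^{2}-r^{2}}{4}+\left(\lambda-\tfrac12\right)r(\varrho_{i}-r)\right\}.
\]
For each $i$, completing the square and using $x^{2}\geq2rx-r^{2}$ gives
\[
\ip{g}{\xi}+\frac{\nm{\xi}^{2}}{4}\geq\frac14\ip{e_{i}}{\xi+2g}^{2}+\frac r2\nm{\Pi_{i}(\xi+2g)}-\frac{r^{2}}{4}-\nm{g}^{2}.
\]
The triangle inequality gives
\[
\tfrac12\nm{\Pi_{i}(\xi+2g)}+\left(\lambda-\tfrac12\right)\nm{\Pi_{i}\xi}\geq\nm{\Pi_{i}(\lambda\xi+g)}.
\]
Together, these yield
\[
V(t,z)\geq D-\lambda r^{2}-\nm{g}^{2}+\sum_{i}p_{i}h_{i}(\xi).
\]
By the inequality of arithmetic and geometric means, $\exp(-\sum_{i}p_{i}h_{i}(\xi))\leq\mathcal{I}q_{\theta}(z)$.

It remains to collect the constants. Since $\lambda r^{2}=ku$ and $\lambda r=(\lambda ku)^{1/2}$,
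\[
e^{-D+\lambda r^{2}+\nm{g}^{2}}\,\mathcal{I}=\sqrt{\lambda}\,\beta_{k}\,\gamma_{k}\,e^{-\ell_{\theta}(t)},\qquad\beta_{k}=\left(\frac{2e}{k}\right)^{k/2}\sqrt{\frac k\pi}\;\Gamma\left(\frac k2\right).
\]
Here $\beta_{k}/2$ is the ratio of $\Gamma(k/2)$ to its Stirling approximation, which decreases in $k$. Thus $\beta_{k}\leq\beta_{1}=\sqrt{2e}$, and $\lambda\leq3/2$ completes the proof.
\end{proof}

Taking $\theta$ optimal above $t$ and integrating over $z$, we see that the unnormalised marginal density of $t$ always lies between $e^{-2/9}$ and $\sqrt{3e}$ times $\gamma_{k}e^{-F(t)}$.

\section{The Devroye reduction}

As in \cite{power}, the univariate step is handled by the three-piece envelope of Devroye \cite{devroye}. Here it is applied to $F$, since the true marginal is not explicit.

\begin{lem}\label{lem:devroye}
Suppose that $F:\R\to\R$ is differentiable, strictly convex and coercive, with minimiser $\tau_{\star}$. Let $\tau_{-}<\tau_{\star}<\tau_{+}$ be the two points at which $F=F(\tau_{\star})+1$, and let $\Fl$ be the maximum of the tangents to $F$ at $\tau_{-}$, $\tau_{\star}$ and $\tau_{+}$. Then
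\[
\int e^{-F}\geq\left(1-e^{-1}\right)\int e^{-\Fl}.
\]
\end{lem}

\begin{proof}
Normalise so that $F(\tau_{\star})=0$. Direct integration gives $\int e^{-\Fl}=\tau_{+}-\tau_{-}$. Between $\tau_{\star}$ and $\tau_{\pm}$, the function $F$ lies below its chord, so that interval contributes at least $(1-e^{-1})|\tau_{\pm}-\tau_{\star}|$ to $\int e^{-F}$.
\end{proof}

\section{Uniform efficiency}

Given the standardised data, the sampler proceeds as follows.
\begin{enumerate}
\item Find the optimal base points $\theta_{-},\theta_{\star},\theta_{+}$ above $\tau_{-},\tau_{\star},\tau_{+}$, and set $\Fl=\max_{j}\ell_{\theta_{j}}$.
\item Draw $T$ from the piecewise-exponential density proportional to $e^{-\Fl}$, and let $J$ be an index with $\ell_{\theta_{J}}(T)=\Fl(T)$.
\item Draw $Z\sim q_{\theta_{J}}$.
\item With probability
\[
\frac{\exp\left(\Fl(T)-V(T,Z)\right)}{\sqrt{3e}\;\gamma_{k}\,q_{\theta_{J}}(Z)},
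\]
return $Y=(T,Z)$. Otherwise, go back to step (2).
\end{enumerate}
A posterior draw of the location is then $\mu=AY/\sqrt{n}$.

\begin{thm}\label{thm:main}
The output $Y$ has density proportional to $e^{-V}$. Each proposal costs $O(nd)$ operations, and is accepted with probability
\[
\alpha\geq\frac{\left(1-e^{-1}\right)e^{-2/9}}{\sqrt{3e}}=0.1772\ldots,
\]
for all $d\geq2$, $n\geq1$, $0\leq\rho<1$ and all data. In particular, the expected number of proposals is less than $5.65$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:upper}, the ratio in step (4) is at most one, so this is a valid rejection sampler. Evaluating $V$ and $q_{\theta_{J}}$ takes $O(nd)$ operations. The envelope has total mass $\sqrt{3e}\,\gamma_{k}\int e^{-\Fl}$, while Proposition~\ref{prop:lower} shows that the target has mass at least $e^{-2/9}\gamma_{k}\int e^{-F}$. Lemma~\ref{lem:devroye} bounds the ratio of the two integrals.
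\end{proof}

Proposition~\ref{prop:upper} holds at arbitrary base points. The output therefore remains exact when step (1) is carried out approximately, provided that $e^{-\Fl}$ is integrable. This allows us to account for the whole cost.

\begin{thm}\label{thm:cost}
Translate the data so that $x_{1}=0$, and put
\[
H=\frac{d\left(1+\max_{i}\nm{x_{i}}\right)}{1-\rho}.
\]
Three base points giving $\alpha\geq1/6$ can be computed in $O(nd\log^{2}H)$ operations. Thereafter, each independent exact draw takes $O(nd)$ operations in expectation.
\end{thm}

\begin{proof}
Combine Proposition~\ref{prop:convex} with the identity $\Lambda_{\rho_{i}}+\Lambda_{-\rho_{i}}=R^{2}$. This shows that $\nabla\Vt$ is $2$-Lipschitz, and that the Hessian of $\Vt$ in $(m,r)$ lies between $\frac12I$ and $\frac32I$. For fixed $t$, the proximal gradient map
\[
(m,r)\mapsto\left(m-g,\ \frac{(1-\lambda)r+\sqrt{(1-\lambda)^{2}r^{2}+4k}}{2}\right)
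\]
is therefore a contraction with factor $1/2$, and it costs $O(nd)$ operations. Its fixed point is the optimal $(m,r)$, and is $4$-Lipschitz in $t$. At that point, $m$ lies in the convex hull of the $z_{i}$, and $2k/3\leq r^{2}\leq2k$. For $|t|\leq H^{O(1)}$, we can thus compute the optimal base point, $F(t)$ and $F'(t)$ to accuracy $\varepsilon$ in $O(nd\log(H/\varepsilon))$ operations.

Since $|F'(0)|=O(H)$, strong convexity gives $|\tau_{\star}|=O(H^{2})$ and $|\tau_{\pm}-\tau_{\star}|\leq W$, where $W=(2/(1-\rho))^{1/2}$. We also have
\[
|F'(t)|\geq(1-\rho)|t-\tau_{\star}|,\qquad|F(t)-F(\tau_{\star})-1|\geq|t-\tau_{\pm}|/W,
\]
the latter by convexity, for $t$ on the corresponding side of $\tau_{\star}$. Bisection with $\varepsilon$-accurate evaluations can therefore err only within $O(H\varepsilon)$ of a root. It locates the three base points to that accuracy in $O(nd\log^{2}(H/\varepsilon))$ operations.

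Near these points, $r\geq1/2$ and all coordinates are $H^{O(1)}$, so the coefficients of $\ell_{\theta}$ are $H^{O(1)}$-Lipschitz in $\theta$. Let $\Fl$ denote the exact envelope, and put $G=\Fl-F(\tau_{\star})$. Then $G$ is convex, $G(\tau_{\star})=0$, and $G(t)\geq\max\{0,|t-\tau_{\star}|/W-1\}$. Taking $\varepsilon=H^{-C}$ for a large absolute constant $C$, each computed line is therefore within $(1+G(t))/50$ of the exact one, for all $t$. The computed envelope is then at least
\[
F(\tau_{\star})+\tfrac{49}{50}G(t)-\tfrac1{50}\geq\Fl\left(\tau_{\star}+\tfrac{49}{50}(t-\tau_{\star})\right)-\tfrac1{50}.
\]
Its mass exceeds that of the exact envelope by a factor of at most $\frac{50}{49}e^{1/50}<1.05$, and $0.177/1.05>1/6$.
\end{proof}

\section{Geometric quantiles and other losses}\label{sec:general}

The tubes above take their Gaussian decay from strong convexity in $z$, which is absent for the geometric median. We now dispense with it. Call $L:\R\times[0,\infty)\to\R$ \emph{admissible} if
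\begin{itemize}
\item $L$ is convex, non-decreasing in $s$, and continuously differentiable on $\{s>0\}$;
\item for each $a$, the function $s\mapsto s^{-3}\partial_{s}L(a,s)$ is non-increasing.
\end{itemize}
With $R=(a^{2}+s^{2})^{1/2}$, there are two main families of examples.

The first is $L=\varphi(R)+ca$, where $c\in\R$, and $\varphi$ is convex, non-decreasing and continuously differentiable with $\varphi'(R)/R^{3}$ non-increasing. This includes the geometric median, the geometric quantiles of \cite{chaudhuri}, Huber's loss, and the powers $R^{p}$ with $1\leq p\leq4$. The corresponding densities $e^{-V}$ include the Gibbs posteriors of \cite{bhattacharya}, under a flat or spherical Gaussian prior.

The second is the $L^{p}$-quantile loss $L=R^{p}+\rho aR^{p-1}$, with $1\leq p\leq2$ and $|\rho|<1$; see \cite{konen}. Put $c=a/R$. In polar coordinates, its Hessian on $\R^{2}\setminus\{0\}$ is $R^{p-2}$ times a matrix with diagonal entries $p(p-1)(1+\rho c)$ and $p+(p-1)\rho c$, and off-diagonal entries of size $(p-1)|\rho|\sqrt{1-c^{2}}$. Since $\rho^{2}(1-c^{2})\leq1-\rho^{2}c^{2}$, the determinant of this matrix is at least $(p-1)(2-p)(1+\rho c)\geq0$. So $L$ is convex, and it is even in $s$. Also $\partial_{s}L=sR^{p-3}(pR+(p-1)\rho a)$, whence
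\[
s\,\partial_{s}\log\left(s^{-3}\partial_{s}L\right)\leq-2+(2p-3)s^{2}/R^{2}<0.
\]

\begin{thm}\label{thm:general}
Let $d\geq2$, let $L_{1},\ldots,L_{n}$ be admissible, and suppose that
\[
V(t,z)=\sum_{i}L_{i}\left(t-t_{i},\nm{z-z_{i}}\right)
\]
is coercive. The construction below gives an exact rejection sampler for the density proportional to $e^{-V}$, with acceptance probability greater than $1/1500$. After preprocessing, each proposal costs $O(nd)$ operations and one evaluation of each $L_{i}$.
\end{thm}

\begin{proof}
Assume for now that $\kappa=d-2\geq1$. We retain the notation attached to base points, but now set $\Phi=\Vt-\kappa\log r$.

\emph{A second axis.} The function $\Vt$ is convex and satisfies $\Vt\geq V$. It is also unbounded in $r$, since otherwise $V(t,\cdot)$ would be constant. Hence $\Vt$ grows at least linearly, and $\Phi$ has a global minimiser $\theta_{0}$, with value $F_{\star}$. At any base point with $\lambda>0$, the matrix
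\[
B(\theta)=\lambda^{-1}\sum_{i}\lambda_{i}e_{i}e_{i}^{\top}
\]
is positive semidefinite with trace one. Let $f$ be a leading unit eigenvector of $B(\theta_{0})$. Write $y=(\omega,z')$, where $\omega=(t,\ip{f}{z})\in\R^{2}$ and $z'\in f^{\perp}\cong\R^{\kappa}$, and decompose $(t,m)$ in the same way.

Let $F(\omega)$ be the minimum of $\Phi$ over $(m',r)$. It is convex and coercive, and it is differentiable by the touching argument of Proposition~\ref{prop:convex}. At a base point attaining this minimum, $\lambda r^{2}=\kappa$ and $g$ is parallel to $f$.

\emph{The lower bound.} At such a base point, let $Z$ be $m$ plus a centred Gaussian vector in $f^{\perp}$ with variance $\sigma^{2}=r^{2}/\kappa=1/\lambda$ in each direction. Then $Q_{i}=\nm{Z-z_{i}}^{2}$ has mean $s_{i}^{2}$ and variance at most $4\sigma^{2}s_{i}^{2}$. Admissibility says that $L_{i}$ is concave as a function of $s^{4}$, so
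\[
\E L_{i}\left(a_{i},Q_{i}^{1/2}\right)-L_{i}(a_{i},s_{i})\leq\frac{\lambda_{i}}{4s_{i}^{2}}\,\E\left[Q_{i}^{2}-s_{i}^{4}\right]\leq\lambda_{i}\sigma^{2}.
\]
These errors sum to at most one. As in \eqref{eq:gibbs}, we obtain
\begin{equation}\label{eq:lower2}
\int e^{-V(\omega,z')}\dd z'\geq e^{-1}\gamma_{\kappa}\,e^{-F(\omega)}.
\end{equation}

\emph{Four further base points.} Let $K=\{F\leq F_{\star}+1\}$, and let $\omega_{0}$ be the $\omega$-coordinate of $\theta_{0}$. Circumscribe a rectangle $\mathcal{R}$ about $K$, with two sides parallel to a diameter of $K$. Then $|\mathcal{R}|\leq2|K|$, because $K$ contains two triangles based on that diameter whose heights sum to the width of $\mathcal{R}$.

For $1\leq j\leq4$, let $\omega_{j}$ be a point where the $j$th side touches $K$, and let $\theta_{j}$ be a base point attaining $F(\omega_{j})$. Let $\chi_{j}$ be the affine function which vanishes at $\omega_{0}$ and equals one on the $j$th side. Then $\chi=\max_{j}\chi_{j}$ is the gauge of $\mathcal{R}$ about $\omega_{0}$.

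For $0\leq j\leq4$, let $\ell_{j}$ be the tangent plane to $F$ at $\omega_{j}$, so that $\ell_{0}=F_{\star}$. For $j\geq1$, the plane $\ell_{j}$ equals $F_{\star}+1$ on the $j$th side, and is at most $F_{\star}$ at $\omega_{0}$. Therefore
\begin{equation}\label{eq:gauge}
\ell_{j}\geq F_{\star}+\chi_{j}\qquad\text{wherever }\chi_{j}\geq1.
\end{equation}

\emph{Conical minorants.} By convexity, \eqref{eq:tangent} still holds without its last term. Sum it over $i$, and use
\[
\sum_{i}\lambda_{i}\nm{\Pi_{i}\xi}\geq\lambda\nm{(I-B(\theta))\xi}.
\]
Then project the vector on the right onto $f^{\perp}$. Let $r_{j}$ be the height of $\theta_{j}$, and let $B_{j}$ be the compression of $B(\theta_{j})$ to $f^{\perp}$. We obtain
\[
V(\omega,z')\geq\ell_{j}(\omega)+\kappa\log r_{j}-\kappa+\frac{\kappa}{r_{j}}\nm{(I-B_{j})z'-c_{j}(\omega)},
\]
where $c_{j}$ is an explicit affine map. The matrix $I-B_{j}$ may be singular. However, $\nm{B_{0}}\leq1/2$ by the choice of $f$. We therefore average the bounds for $0$ and $j$, and apply the triangle inequality:
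\begin{equation}\label{eq:cone}
V(\omega,z')\geq\frac{F_{\star}+\ell_{j}(\omega)}{2}+\frac\kappa2\log(r_{0}r_{j})-\kappa+\kappa\nm{M_{j}z'-\bar{c}_{j}(\omega)},
\end{equation}
where
\[
M_{j}=\frac{I-B_{0}}{2r_{0}}+\frac{I-B_{j}}{2r_{j}},\qquad\bar{c}_{j}=\frac{c_{0}}{2r_{0}}+\frac{c_{j}}{2r_{j}}.
\]

\emph{The determinant.} Put $h=r_{0}/r_{j}$. Apply the same tangent inequality at $\theta_{0}$ to the lifted point $\theta_{j}$. This replaces $\varrho_{i}$ by $(\varrho_{i}^{2}+r_{j}^{2})^{1/2}\geq r_{j}$, and gives $\Vt(\theta_{j})\geq\Vt(\theta_{0})+\kappa(1/h-1)$. Hence
\[
1\geq\Phi(\theta_{j})-F_{\star}\geq\kappa\left(1/h-1+\log h\right),
\]
which forces $h<7$.

Next, $M_{j}=\frac{1+h}{2r_{0}}(I-\bar{B})$, where $\bar{B}=(B_{0}+hB_{j})/(1+h)$. The eigenvalues of $\bar{B}$ sum to at most one, and lie in $[0,b]$ with $b=(1+2h)/(2+2h)\in(1/2,1)$. The concave function $\log\det(I-\bar{B})$ of these eigenvalues is minimised at a vertex of this polytope, so $\det(I-\bar{B})\geq b(1-b)$. Consequently,
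\[
(r_{0}r_{j})^{\kappa/2}\det M_{j}\geq\left(\frac{1+h}{2\sqrt h}\right)^{\kappa}b(1-b)\geq\frac{1+2h}{8\sqrt h\,(1+h)}>\frac1{12}.
\]
The last step holds because the fraction decreases in $h$, and equals $0.088\ldots$ at $h=7$.

\emph{The sampler.} Let $q_{j}(\cdot\mid\omega)$ be the density proportional to $\exp(-\kappa\nm{M_{j}z'-\bar{c}_{j}(\omega)})$. By \eqref{eq:laplace} and the classical bound $\Gamma(x+\frac12)\leq\sqrt{2\pi}(x/e)^{x}$,
\[
\left(\frac e\kappa\right)^{\kappa}\int_{\R^{\kappa}}e^{-\nm{x}}\dd x\leq\sqrt2\,\gamma_{\kappa}.
\]
Set $j(\omega)=0$ on $\mathcal{R}$, and let $j(\omega)$ maximise $\chi_{j}(\omega)$ elsewhere. Then \eqref{eq:gauge}, \eqref{eq:cone} and the determinant bound give the envelope
\[
e^{-V(\omega,z')}\leq12\sqrt2\;\gamma_{\kappa}\,e^{-F_{\star}}\exp\left(-\tfrac12\chi(\omega)\mathbf{1}_{\chi(\omega)>1}\right)q_{j(\omega)}(z'\mid\omega).
\]

To draw $\omega$, take a uniform point of $\mathcal{R}$ and rescale it about $\omega_{0}$, so that its gauge is an independent variable with density proportional to $s\exp(-\frac12s\mathbf{1}_{s>1})$. To draw $z'$, solve $M_{j}z'=\bar{c}_{j}(\omega)+\zeta/\kappa$, where $\zeta$ has uniform direction and $\mathsf{Gamma}(\kappa,1)$ length. The matrix $M_{j}$ differs from a multiple of the identity by one of rank at most $2n$. After a preliminary factorisation, the solve thus costs $O(d\min\{n,d\})$ operations.

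The envelope has mass $12\sqrt2\,\gamma_{\kappa}e^{-F_{\star}}|\mathcal{R}|(1+12e^{-1/2})$. On $K$, convexity bounds $F-F_{\star}$ above by the gauge of $K$ about $\omega_{0}$, so
\[
\int e^{-F}\geq e^{-F_{\star}}|K|\int_{0}^{1}2se^{-s}\dd s=e^{-F_{\star}}|K|\left(2-4e^{-1}\right).
\]
By \eqref{eq:lower2}, the acceptance probability is at least
\[
\frac{e^{-1}\left(2-4e^{-1}\right)}{24\sqrt2\left(1+12e^{-1/2}\right)}>\frac1{1500}.
\]

If $d=2$, there is no variable $z'$, and we take $F=V$. Convexity gives $V\geq F_{\star}+\chi\mathbf{1}_{\chi>1}$ directly, and the same planar proposal has a larger acceptance bound.
\end{proof}

\section{Comments and outlook}
\begin{enumerate}
\item The dimension drops out because each observation bends the potential in only one direction of $v^{\perp}$, and the weights of these directions sum to one. In Proposition~\ref{prop:upper}, this lets a geometric mean be bounded by a mixture at constant cost. In Theorem~\ref{thm:general}, it appears as the identity $\operatorname{tr}B(\theta)=1$. For $n=1$, the samplers of \cite{power,sablica} remain preferable.
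\item The ratio in step (4) lies in $[0,1]$ and has mean $\alpha\geq1/6$. Multiplying it by the known mass of the envelope gives an unbiased estimator of $\int e^{-V}$, whose relative variance is at most $1/\alpha-1\leq5$. The marginal likelihood can therefore be estimated with the same uniformity. When $\Sigma$, $\nu$ and $\rho$ are unknown, the sampler supplies an exact Gibbs update for $\mu$.
\item Theorem~\ref{thm:general} treats its preprocessing as exact. This consists of convex optimisation, a leading eigenvector, and a circumscribed rectangle in the plane. We have not bounded its cost, nor tried to optimise the constant. It would be interesting to know whether the methods of \cite{cohen} yield an analogue of Theorem~\ref{thm:cost} for the geometric median.
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{arbel} J.~Arbel, S.~Girard, H.~D. Nguyen and A.~Usseglio-Carleve. Multivariate expectile-based distribution: properties, Bayesian inference, and applications. \emph{J. Statist. Plann. Inference}, 225:146--170, 2023.
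\bibitem{bhattacharya} I.~Bhattacharya and R.~Martin. Gibbs posterior inference on multivariate quantiles. \emph{J. Statist. Plann. Inference}, 218:106--121, 2022.
\bibitem{chaudhuri} P.~Chaudhuri. On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.}, 91:862--872, 1996.
\bibitem{chen} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710, 2026.
\bibitem{cohen} M.~B. Cohen, Y.~T. Lee, G.~Miller, J.~Pachocki and A.~Sidford. Geometric median in nearly linear time. arXiv:1606.05225, 2016.
\bibitem{devroye} L.~Devroye. Random variate generation for the generalized inverse Gaussian distribution. \emph{Stat. Comput.}, 24:239--246, 2014.
\bibitem{herrmann} K.~Herrmann, M.~Hofert and M.~Mailhot. Multivariate geometric expectiles. \emph{Scand. Actuar. J.}, 2018(7):629--659, 2018.
\bibitem{konen} D.~Konen and D.~Paindaveine. Multivariate $\rho$-quantiles: a spatial approach. \emph{Bernoulli}, 28:1912--1934, 2022.
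\bibitem{openai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{power} S.~Power. A uniformly efficient rejection sampler for the multivariate expectile-based distribution. arXiv:2609.27885, 2026.
\bibitem{sablica} L.~Sablica and K.~Hornik. Direct simulation of Poisson and Newton kernel distributions. arXiv:2610.32506, 2026.
\bibitem{waldmann} E.~Waldmann, F.~Sobotka and T.~Kneib. Bayesian regularisation in geoadditive expectile regression. \emph{Stat. Comput.}, 27:1539--1553, 2017.
\end{thebibliography}

\end{document}
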